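# The Two Efficiency Bounds of Dyadic Regression with Exogenous Exchangeable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression on a complete network of $N$ nodes. The regressors are bounded. The errors are independent of the regressors and form a dissociated exchangeable array with finite variance and unknown law. Least squares generally estimates the coefficient of a node-level regressor at rate $\sqrt N$, and we determine when this can be improved. With no further assumption on the errors, we compute the efficiency bound at rate $\sqrt N$ and attain it. The rate can be beaten exactly when a node's additive effect has infinite Fisher information given the rest of its behavior. We then consider regular error models with $m$-dimensional individual effects and Hölder smoothness $s>\max(1,m/2)$. There, all slopes can be estimated at rate $N$ if and only if an explicit information matrix is nonsingular. In that case our estimator is asymptotically normal, centered, and as precise as if the error law were known up to location. The threshold $m/2$ is sharp: for $1<s<m/2$, the best exponent for node-level coefficients is $1/2+s/m$. The results are pointwise in the error law, and the estimator is not designed to be computationally efficient.

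## Introduction

Regressions on pairs of agents usually include characteristics of the agents themselves, such as the incomes of two trading countries. In an undirected network, a characteristic $z_i$ typically enters as $z_i+z_j$. We call this a *node-level* regressor. Neither standard estimator handles it well. Ordinary least squares (OLS) generally converges at rate $\sqrt N$, despite the $N(N-1)/2$ observations, because dyads that share a node have dependent errors (Graham, 2020; Menzel, 2021). The two-way fixed effects estimator converges at rate $N$, but removes $z_i+z_j$ along with the additive effects. With additive Gaussian effects the effective sample size really is $N$, and the lower bounds of Graham, Niu and Powell (2021) rest on such effects.

Sbai Sassi (2023) discovered that this is not always so. When the errors are $\gamma(A_i+A_j)\pm A_iA_j+V_{ij}$ with exogenous $A_i$, deleting one eigenvalue from the least squares criterion gives rate $N$ for every slope. He argues that his estimator is efficient when $\gamma=0$. He also suggests that efficiency under dyadic dependence may call for unconventional estimators, and proposes unknown interaction functions as the next case to study. This raises three questions. For which error laws can $\sqrt N$ be beaten? For which can $N$ be reached? What is the best possible variance?

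A related literature lets the individual effects be correlated with the regressors. Bai (2009) treats finitely many factors. Freeman and Weidner (2023) and Zeleneev (2026) obtain rates of convergence with an unknown interaction function. Beyhum and Mugnier (2025) and Freeman and Kristensen (2026) reach the parametric rate in panels. They do so by removing the two-way component from the regressors, which would leave nothing of a node-level regressor.

This paper keeps the exogeneity assumption of Sbai Sassi (2023) and makes three contributions. First, for every dissociated exchangeable error law with finite variance, we find and attain the efficiency bound at rate $\sqrt N$. This gives a necessary and sufficient condition for beating that rate (Proposition 1). Second, for regular error models with $m$-dimensional effects and smoothness $s>\max(1,m/2)$, we find the efficiency bound at rate $N$ and attain it whenever it is finite (Proposition 2). The dimension $m$ is arbitrary and unknown. The errors need not be an interaction plus independent noise, and no condition is placed on any spectrum. Third, we show that $m/2$ cannot be lowered and find the optimal exponent for $1<s<m/2$ (Proposition 3). Both efficiency bounds also apply to a statistician who knows the error law up to location. The estimator is therefore adaptive in the sense of Stein (1956) and Bickel (1982).

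Several ingredients are borrowed. Describing nodes by their relations to a few reference nodes is the anchor method of Borgs, Chayes and Lovász (2010). Network moments and unit-level averages serve as proxies for latent types in Auerbach (2022), Zeleneev (2026), and Bonhomme, Lamadon and Manresa (2022). We choose the estimating equation by score matching (Cox, 1985; Hyvärinen, 2005), as Feng et al. (2024) do for independent errors. Our random perturbation of the first stage plays the role of Le Cam's discretization.

Section 1 sets up the model and the estimator, and Section 2 states the main results. Section 3 covers inference, Section 4 gives examples, and Section 5 lists what remains open. The proofs are in Section 6.

## 1. The row corrected OLS

Consider the model
$$Y_{ij}=c_0+X_{ij}'\beta+\epsilon_{ij},\qquad 1\le i<j\le N, \tag{1}$$
with an unknown intercept $c_0$. All arrays are symmetric, and
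$$\epsilon_{ij}=\Gamma(U_i,U_j,V_{ij}),\qquad X_{ij}=\Phi(Z_i,Z_j,W_{ij}).$$
The four families $(U_i),(V_{ij}),(Z_i),(W_{ij})$ are mutually independent, and each is i.i.d. on a standard Borel space. The unknown measurable functions $\Gamma,\Phi$ are symmetric in their first two arguments. Every infinite dissociated exchangeable array has this form (Aldous, 1981; Hoover, 1979). Let $\nu$ be the law of $U_i$.

Write the Hoeffding decomposition of the regressors as
$$X_{ij}=\mu+x_i+x_j+X_{ij}^\perp,\qquad \mu=EX_{12},\quad x_i=E[X_{ij}\mid Z_i]-\mu, \tag{2}$$
and put $\Sigma_x=\operatorname{Var}(x_1)$ and $\Sigma_\perp=\operatorname{Var}(X_{12}^\perp)$.

**Assumption 1.** $E\epsilon_{12}^2<\infty$ and $\Phi$ is bounded. The regressors split as $X_{ij}'\beta=X_{ij,1}'\beta_1+(z_i+z_j)'\beta_2$, where $z_i$ is an observed function of $Z_i$. The matrix $\Sigma_z=\operatorname{Var}(z_1)$ and the first diagonal block of $\Sigma_\perp$ are nonsingular. Either block of regressors may be empty.

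A wrong value of $\beta_2$ shifts all the residuals in row $i$ by an amount that depends on $z_i$. The precision with which $\beta_2$ can be estimated thus depends on how well one can detect that a row has been shifted. For a node with $U_1=u$, define

- its *row law* $\tau(u)$, the conditional law of $(\epsilon_{12},U_2)$;
- its *additive effect* $a(u)=E[\epsilon_{12}\mid U_1=u]$;
- its *profile* $\pi(u)$, the conditional law of $(\epsilon_{12}-a(u),U_2)$.

A shift moves the additive effect and leaves the profile alone. For a law $F$ on the line, let
$$I(F)=\sup_{\chi\in C_c^1}\int(2\chi'-\chi^2)\,dF. \tag{3}$$
This is the Fisher information for location if $F$ has an absolutely continuous density, and $+\infty$ otherwise (Huber and Ronchetti, 2009, Theorem 4.2). The first bound is governed by
$$\mathcal I=E\,I\big(\text{law of }a(U_1)\text{ given }\pi(U_1)\big)\in(0,\infty].$$
In particular, $\mathcal I=\infty$ if the profile determines the additive effect.

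The second bound needs more structure.

**Assumption 2** (dimension $m$, smoothness $s>1$).

1. $U_i$ takes values in a countable disjoint union $\mathcal U$ of open subsets of Euclidean spaces of dimension at most $m$. It has a positive $C^1$ density on each. Pieces of dimension zero are allowed.
2. Given $(U_1,U_2)=(u,v)$, the error has a density $p(y\mid u,v)$. The map $(t,u,v)\mapsto\sqrt{p(\cdot-t\mid u,v)}$ is continuously differentiable into $L^2(\mathbb R)$. Denote the scores for $t$ and $u$ by $\ell=-\partial_y\log p$ and $\dot\ell=\partial_u\log p$. Then $E\ell^2<\infty$.
3. For every closed ball $K\subset\mathcal U$ and every real $\vartheta$, the following functions of $v$ are $\nu$-integrable:
$$\sup_{u\in K}E\big[\ell^2+|\dot\ell|^2\mid U_1=u,U_2=v\big],\qquad \Big\|\int e^{\mathrm i\vartheta y}p(y\mid\cdot,v)\,dy\Big\|_{C^s(K)}.$$
4. The rank of $E[\dot\ell\dot\ell'\mid U_1=u]$ is constant near $\nu$-almost every $u$.

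Part 4 holds if that matrix is nonsingular almost everywhere, or if it is real analytic in $u$. The effects $U_i$ need not be identified. Define
$$\kappa(u)=\min_bE\big[(\ell-b'\dot\ell)^2\mid U_1=u\big],\qquad \kappa=E\kappa(U_1),\qquad \iota=E\ell^2,$$
$$J=\tfrac12\,\iota\,\Sigma_\perp+\kappa\,\Sigma_x. \tag{4}$$
Here $\kappa(u)$ is the information per dyad about a shift of a row, when the row's own effect $u$ is unknown. The matrix $J$ is nonsingular exactly when $\kappa>0$ or there is no node-level regressor.

The idea behind the estimator is as follows. Any average along row $i$ equals a smooth function of $U_i$, up to noise of order $N^{-1/2}$. So $m+1$ such averages must locally satisfy one equation, again up to that noise. If $\kappa>0$, a shift of the row violates a suitably chosen equation. We learn the equation from the data, and select the slope at which its violations are uncorrelated with the regressors. Pooling $N$ violations of size $N^{-1/2}$ gives precision $1/N$.

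The starting point $\hat\beta_{\rm init}$ estimates $\beta_1$ by two-way fixed effects and $\beta_2$ by OLS in (1).

**Lemma 1.** Under Assumption 1, the two blocks of $\hat\beta_{\rm init}-\beta$ are $O_p(N^{-1})$ and $O_p(N^{-1/2})$.

*Proof.* See Section 6.1.

### Row statistics

Set aside two nodes and subtract the observation $(Y,X)$ of their dyad from all the others. This removes $c_0$. Set aside $L=\lceil\log N\rceil$ further nodes as *landmarks*, indexed by $k$. The remaining *ordinary* nodes are indexed by $i,j$, and avg denotes an average over them.

For a candidate $b$, let $y_{ij}(b)=Y_{ij}-X_{ij}'b$. Call $\sigma_j(b)=(y_{jk}(b))_k$ the *signature* of $j$. The vector $R_i(b)$ has coordinates
$$R_{i,0}=\operatorname{avg}_{j\ne i}y_{ij},\qquad R_{i,\theta}=\operatorname{avg}_{j\ne i}\exp\Big\{\mathrm i\Big(\theta_0y_{ij}+\sum_{k}\theta_ky_{jk}\Big)\Big\},$$
where $\theta$ ranges over finitely supported rational sequences and $\mathbb C$ is identified with $\mathbb R^2$. Shifting row $i$ by $t$ sends $R_{i,0}$ to $R_{i,0}+t$ and $R_{i,\theta}$ to $e^{\mathrm i\theta_0t}R_{i,\theta}$. For a function $\psi(R)$, let $\partial\psi$ be its derivative along this motion.

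### Dictionaries

Fix a countable family $\mathcal C$ of smooth compactly supported functions that is $C^1$-dense among such functions in every dimension. Fix smooth compactly supported functions $\rho_l$ with $\rho_l(x)=x$ for $|x|\le l$ and $|\rho_l'|\le1$.

Let $\mathcal H(r,s',M)$ be the set of functions on $\mathbb R^r$ supported in $[-M,M]^r$ with $C^{s'}$ norm at most $M$. For $r=0$ these are constants. Given a scale $h\le1$, this set contains an $h/L$-net for the supremum norm with log-cardinality
$$O\big((L/h)^{r/s'}+\log(L/h)\big) \tag{5}$$
(Kolmogorov and Tikhomirov, 1959). Mollify the members of the net with a symmetric kernel of bandwidth $h$, and call the result $\mathcal G_h(r,s',M)$. For $s'>1$ its members have gradients $O(1)$ and Hessians $O(1/h)$. As $h\to0$, they approximate every member of $\mathcal H$ uniformly to $o(h)$ and, by interpolation, its gradient to $o(1)$.

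A *template* specifies a finite list of row statistics and the functions
$$\psi(R)=\chi_0(R)+\sum_{c=1}^{\bar c}\chi_c(R)\,\rho_l\!\Big(\frac{w_cR-G_c(P_cR)}{h}\Big),\qquad G_c\in\mathcal G_h(r_c,s',M). \tag{6}$$
It fixes $\chi_c\in\mathcal C\cup\{0\}$, integers $\bar c,l,M$, a rational $s'>1$, and rational linear maps $w_c,P_c$ from the trigonometric statistics to $\mathbb R$ and $\mathbb R^{r_c}$. Only the $G_c$ vary. There are countably many templates, which we enumerate.

The *node dictionary* $\Psi_h$ contains zero and the functions of each of the first $L$ templates that meets three requirements:

- It uses at most $L$ statistics, involving only the available landmarks and with $\|\theta\|_1\le L$.
- It has at most $\exp(N/L^8)$ functions.
- These satisfy $|\nabla^j\psi|\le Lh^{-j}$ for $j=0,1,2$, and $|\nabla^j\partial\psi|\le Lh^{-j-1}$ for $j=0,1$.

A fixed template meets the first and third requirements for large $N$.

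For dyads, enumerate the functions $f(y,\sigma,\sigma')$ obtained by applying a member of $\mathcal C$ to $y$ and finitely many signature coordinates. The *dyad dictionary* contains zero and those of the first $L$ functions that use only available landmarks and have $C^2$ norm at most $L$. Write $f_{ij}(b)=f(y_{ij}(b),\sigma_i(b),\sigma_j(b))$.

### One pass

A pass takes an exponent $\alpha\in[0,1/2]$ and a first stage $\tilde\beta$. Put $h=N^{-\alpha}$. The variables $\xi,\xi_i,\xi_f$ below are independent standard normal draws of the appropriate dimensions.

1. Draw a training set $\mathcal T$ of $\lfloor N/L\rfloor$ ordinary nodes at random, and let $\mathcal M$ be the other ordinary nodes. Put $b^\circ=\tilde\beta+hN^{-1/6}\xi$.
2. With $q_\psi=2h\,\partial\psi-\psi^2$, choose $\hat\psi\in\Psi_h$ to maximize
$$\operatorname{avg}_{i\in\mathcal T}q_\psi\big(R_i(b^\circ)+hN^{-1/12}\xi_i\big).$$
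If $\alpha=1/2$, also choose $\hat f$ in the dyad dictionary to maximize
$$\operatorname{avg}_{i<j\in\mathcal M}(2\partial_yf-f^2)_{ij}(b^\circ)+N^{-1/12}\xi_f.$$
3. If $\alpha<1/2$, keep the first block at $\tilde\beta_1$ and set
$$S(b_2)=h\operatorname{avg}_{i\in\mathcal M}(z_i-\bar z)\,\hat\psi\big(R_i(\tilde\beta_1,b_2)\big).$$
If $\alpha=1/2$, update both blocks and set
$$S(b)=h\operatorname{avg}_{i\in\mathcal M}\hat x_i\,\hat\psi(R_i(b))+\tfrac12\operatorname{avg}_{i<j\in\mathcal M}\hat X^\perp_{ij}\,\hat f_{ij}(b).$$
Here $\bar z$ is the mean of $z_i$, $\hat x_i$ is the centered row mean of $X$, and $\hat X^\perp$ is the residual of $X$ on node dummies, all computed within $\mathcal M$.
4. Let $\hat D$ be minus the Jacobian of $S$ at $b^\circ$. Starting from $b^\circ$, apply $b\mapsto b+\hat D^{-1}S(b)$ to the updated coordinates $N$ times. If $\hat D$ is singular, return $\tilde\beta$.

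Denote the output by $\hat\beta^{[\alpha]}$ and the matrix by $\hat D^{[\alpha]}$. The first stage is $\hat\beta_{\rm init}$ for $\alpha\le1/4$, and $\hat\beta^{[1/4]}$ for $\alpha>1/4$. Without node-level regressors, passes with $\alpha<1/2$ return their input. By construction, the law of $\hat\beta^{[\alpha]}-\beta$ does not depend on $(c_0,\beta)$.

## 2. The estimator's asymptotic behavior

The laws of the errors and regressors are fixed as $N\to\infty$. A *loss* $\Lambda$ is a bounded, continuous, nonnegative, symmetric function with convex sublevel sets. In the first two propositions, $T_N$ is any estimator, and it may use the true laws of the errors and regressors.

**Proposition 1.** Let Assumption 1 hold, with at least one node-level regressor.

(a) With the convention $1/\infty=0$,
$$\sqrt N\big(\hat\beta_2^{[0]}-\beta_2\big)\to_d\mathcal N\big(0,\ \mathcal I^{-1}\Sigma_z^{-1}\big).$$

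(b) If $\mathcal I<\infty$, then for every loss,
$$\liminf_N\sup_{c_0,\beta}E\,\Lambda\big(\sqrt N(T_N-\beta_2)\big)\ge E\,\Lambda\big(\mathcal N(0,\mathcal I^{-1}\Sigma_z^{-1})\big).$$

*Proof.* See Sections 6.5 and 6.6.

Thus $\sqrt N$ is the optimal rate for node-level coefficients if and only if $\mathcal I<\infty$. No smoothness or dimension restriction is involved. The next result is the counterpart at rate $N$.

**Proposition 2.** Let Assumptions 1 and 2 hold, with $s>\max(1,m/2)$.

(a) If $J$ is nonsingular, then
$$N\big(\hat\beta^{[1/2]}-\beta\big)\to_d\mathcal N\big(0,J^{-1}\big).$$

(b) If $J$ is nonsingular, then for every loss,
$$\liminf_N\sup_{c_0,\beta}E\,\Lambda\big(N(T_N-\beta)\big)\ge E\,\Lambda\big(\mathcal N(0,J^{-1})\big).$$
If $J$ is singular, then $\sup_{c_0,\beta}P(N|T_N-\beta|>M)\to1$ for every $M$.

*Proof.* See Sections 6.5 and 6.6.

The estimator uses neither $m$ nor $s$. The condition $s>m/2$ says that a function of smoothness $s$ can be interpolated from $N$ points more accurately than $N^{-1/2}$, the noise in a row average. Below this threshold, ignorance of the error law has a polynomial cost.

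**Proposition 3.** Let Assumption 1 hold, with at least one node-level regressor.

(a) If Assumption 2 holds and $\kappa>0$, then $\hat\beta^{[\alpha]}-\beta=O_p(N^{-1/2-\alpha})$ for every $0<\alpha<\min(1/2,s/m)$.

(b) Let $1<s<m/2$ and $\alpha>s/m$. For every estimator $T_N$ there is a fixed error law that satisfies Assumption 2, has $\kappa>0$, and for which
$$\limsup_N\sup_\beta P\big(|T_N-\beta|>N^{-1/2-\alpha}\big)>0.$$

*Proof.* See Sections 6.6 and 6.7.

## 3. Inference and choice of scale

The limits above are centered, so no bias correction is needed. The Jacobians supply standard errors and also indicate which pass to report. Let $\mathcal S$ be the event that $\hat D^{[1/4]}$ (when present) and $\hat D^{[1/2]}$ have inverses of norm at most $L$. Define $\hat\beta=\hat\beta^{[1/2]}$ on $\mathcal S$, and $\hat\beta=\hat\beta^{[0]}$ otherwise.

**Corollary 1.** Under the assumptions of Proposition 1, $\hat\beta$ has the limit in Proposition 1(a), and $\hat D^{[0]}\to_p\mathcal I\Sigma_z$ if $\mathcal I<\infty$. Under the assumptions of Proposition 2(a), $\hat\beta$ has the limit stated there, and $\hat D^{[1/2]}\to_pJ$.

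*Proof.* See Section 6.6.

## 4. Examples

**An interaction plus noise.** Let $\epsilon_{ij}=g(U_i,U_j)+V_{ij}$ satisfy Assumption 2, where $V_{ij}$ has Fisher information $I_V$. Then $\dot\ell=\ell\,\partial_ug$, so $\iota=I_V$ and
$$\kappa=I_V\,E\min_bE\big[(1-b'\partial_ug(U_1,U_2))^2\mid U_1\big].$$
Suppose $s>m/2$. Node-level coefficients are then estimable at rate $N$ unless, for almost every $u$, the constant function lies in the span of the derivatives $\partial_ug(u,\cdot)$. At most $m$ directions matter for each node, even if $g$ has infinitely many nonzero eigenvalues.

**The model of Sbai Sassi (2023).** Here $g(u,v)=\pm uv$ and $U_i=\gamma+A_i$. Suppose $U_i$ has finite variance and a positive $C^1$ density on an open set, and $V_{ij}$ has finite variance and Fisher information. Then Assumption 2 holds with $m=1$ and $s=2$, and
$$J=I_V\Big(\tfrac12\Sigma_\perp+\frac{\operatorname{Var}(U_1)}{EU_1^2}\,\Sigma_x\Big).$$
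This is the bound for every $\gamma$. At $\gamma=0$ it gives $J^{-1}=2I_V^{-1}\operatorname{Var}(X_{12})^{-1}$. The slope variance obtained in that paper is $2\operatorname{Var}(V_{12})\operatorname{Var}(X_{12})^{-1}$. The two agree for Gaussian noise, and ours is strictly smaller otherwise.

**A free additive effect.** Let $\epsilon_{ij}=A_i+A_j+B_i'B_j+V_{ij}$, with $(A_i,B_i)$ centered, Gaussian and nondegenerate, in the spirit of Hoff (2021). The profile is equivalent to $B_i$, so $\mathcal I=1/\operatorname{Var}(A_1\mid B_1)$. The optimal rate for $\beta_2$ is $\sqrt N$. The interaction only improves the constant.

**Information in the variance.** Let $\epsilon_{ij}=U_i+U_j+e^{U_i+U_j}V_{ij}$, with $U_i$ uniform on $(0,1)$ and $V_{ij}$ standard normal. With $t(u)=Ee^{-2(u+U_2)}$, one finds $\kappa(u)=2t(u)/(2+t(u))>0$. Rate $N$ is attained although the conditional mean of the errors is exactly additive.

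## 5. Extensions

The results do not decide whether rate $N$ is attainable at $s=m/2$, or when $s\le1$. When $\mathcal I=\infty$ and $\kappa=0$, they show that $\sqrt N$ can be beaten and that $N$ cannot be reached, but they do not identify the rate in between. The network is assumed complete, and the independence of errors and regressors is used throughout. Finally, step 2 searches a very large dictionary. The linearization in Section 6.2 does not depend on that search being exact, so a tractable substitute seems a natural next step.

## References

Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11.

Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. *Econometrica* 90.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Beyhum, J. and M. Mugnier (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

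Bickel, P. (1982). On adaptive estimation. *Ann. Statist.* 10.

Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. *Econometrica* 90.

Borgs, C., J. Chayes and L. Lovász (2010). Moments of two-variable functions and the uniqueness of graph limits. *Geom. Funct. Anal.* 19.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.

Feng, O., Y.-C. Kao, M. Xu and R. Samworth (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. *J. Econometrics* 237.

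Graham, B. (2020). Network data. *Handbook of Econometrics* 7A.

Graham, B., F. Niu and J. Powell (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.* 1.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Hoff, P. (2021). Additive and multiplicative effects network models. *Statist. Sci.* 36.

Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Huber, P. and E. Ronchetti (2009). *Robust Statistics*, 2nd ed. Wiley.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Ibragimov, I. and R. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

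Kolmogorov, A. and V. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Sbai Sassi, Y. (2023). The ordinary least eigenvalues. arXiv:2304.12554.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.* 1.

Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

## 6. Proofs and intermediary results

We write $A\lesssim B$ if $A=O_p(L^CB)$ for some constant $C$.

To analyze a pass, we condition on the two nodes that were first set aside. Subtracting their dyad then adds constants to the errors and regressors. This changes neither the assumptions nor $\mathcal I$ and $J$, so we may write $y_{ij}(\beta)=\epsilon_{ij}$. We abbreviate $R_i=R_i(\beta)$, $\sigma_i=\sigma_i(\beta)$ and $f_{ij}=f_{ij}(\beta)$. These depend only on the errors.

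By exchangeability, we may take the landmarks to be the first $L$ members of a separate infinite sequence of nodes. Signatures then extend to infinite sequences.

### 6.1 Proof of Lemma 1

The terms in (2) are uncorrelated. Hence, for constants $a_{ij}$,
$$\operatorname{Var}\Big(\sum_{i<j}a_{ij}X_{ij}\Big)=\Sigma_\perp\sum_{i<j}a_{ij}^2+\Sigma_x\sum_i\Big(\sum_{j\ne i}a_{ij}\Big)^2. \tag{7}$$
For OLS, condition on the errors and let $a$ be the demeaned errors. Then (7) is $O_p(N^3)$. The sample covariance of $X$ converges to the nonsingular matrix $\Sigma_\perp+2\Sigma_x$, so the error is $O_p(N^{-1/2})$.

Let $\Pi$ be the projection off the node dummies. Then $\Pi X=\Pi X^\perp$. Since $I-\Pi$ has rank at most $N$, we have $E\|(I-\Pi)X^\perp\|^2=O(N)$. The normalized Gram matrix of $\Pi X$ therefore converges to $\Sigma_\perp$. With $a=\Pi\epsilon$, the second sum in (7) vanishes and the first is $O_p(N^2)$. The fixed effects error is thus $O_p(N^{-1})$. ∎

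### 6.2 On a single pass

**Lemma 2.** Let Assumption 1 hold and put $\mathcal E=\{|\tilde\beta-\beta|\le hN^{-1/5}\}$. On an enlarged probability space there is a $\sigma$-field $\mathcal F$ with the following properties. It contains all $U_i$ and $V_{ij}$, the split, and the $Z_i$ with $i\notin\mathcal M$. It is independent of the other $Z_i$ and the $W_{ij}$. There are $\mathcal F$-measurable dictionary members $\psi,f$ that equal $\hat\psi,\hat f$ on $\mathcal E$, up to an event of vanishing probability.

With averages over $\mathcal M$, put
$$d_\psi=\operatorname{avg}_ih\,\partial\psi(R_i),\qquad v_\psi=\operatorname{avg}_i\psi(R_i)^2,\qquad d_f=\operatorname{avg}_{i<j}(\partial_yf)_{ij}.$$
Let $D=d_\psi\Sigma_z$ if $\alpha<1/2$, and $D=d_\psi\Sigma_x+\frac12d_f\Sigma_\perp$ if $\alpha=1/2$. Let $S^*$ be the estimating function built from $\psi,f$, with both blocks of the slope set to their true values. Then:

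(a) $2d_\psi-v_\psi\ge\max_{\psi'\in\Psi_h}\operatorname{avg}_iq_{\psi'}(R_i)-o_p(1)$, where this average is over all ordinary nodes. Also, $f$ maximizes $\operatorname{avg}_{i<j\in\mathcal M}(2\partial_yf-f^2)_{ij}$ up to $o_p(1)$.

(b) $|S^*|\lesssim h/\sqrt N$. On $\mathcal E$, $\|\hat D-D\|\lesssim N^{-1/7}$.

(c) On $\mathcal E\cap\{\|\hat D^{-1}\|\le L\}$, the updated coordinates have error $D^{-1}S^*+o_p(h/\sqrt N)$.

*Proof.* **Step 1: decoupling.** We use the following fact three times. Let $A,A'$ be functions of the variables drawn so far, and let $\xi$ be an independent standard normal vector. By maximal coupling, there is a standard normal $\xi^*$, also independent of those variables, such that $A+t\xi=A'+t\xi^*$ except with conditional probability at most $|A-A'|/t$.

First, on $\mathcal E$ we may replace $b^\circ$ by $b^*=\beta+hN^{-1/6}\xi^*$, with failure probability at most $N^{-1/30}$.

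Second, let $\mathcal F_0$ be generated by $b^*$, the split, all $U_i$ and $V_{ij}$, and the $Z_i$ with $i\notin\mathcal M$. Consider one of the at most $L^2$ statistics in use, and take $i\in\mathcal T$. Given $\mathcal F_0$, this coordinate of $R_i(b^*)$ averages terms that are independent across $j$. Each term has standard deviation at most $CL|b^*-\beta|$. With $\bar R_i=E[R_i(b^*)\mid\mathcal F_0]$, it follows that
$$\Big(\sum_{i\in\mathcal T}|R_i(b^*)-\bar R_i|^2\Big)^{1/2}\lesssim hN^{-1/6}.$$
This is negligible relative to the noise level $hN^{-1/12}$. So we may replace all the $R_i(b^*)$ in step 2 of the pass by $\bar R_i$.

Third, each dyad criterion at $b^*$ differs from its value at $\beta$ by $\lesssim N^{-2/3}$. The noise level is $N^{-1/12}$, so we may evaluate these criteria at $\beta$.

Let $\mathcal F$ be generated by $\mathcal F_0$ and the new noise variables, and let $\psi,f$ maximize the modified criteria.

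**Step 2: proof of (a).** Every $q_{\psi'}$ is bounded by $3L^2$ and has Lipschitz constant at most $4L^2/h$. The modified training criterion is therefore within $\lesssim N^{-1/12}$ of $\operatorname{avg}_{\mathcal T}q_{\psi'}(R_i)$, uniformly in $\psi'$.

Condition on the errors. Hoeffding's (1963) inequality for sampling without replacement, with a union bound over $\Psi_h$, shows that the training and overall averages differ uniformly by
$$O_p\Big(L^2\sqrt{\frac{N/L^8}{N/L}}\Big)=o_p(1).$$
The same then holds for the average over $\mathcal M$. This proves the claim for $\psi$. The claim for $f$ holds because the added noise is uniformly $o_p(1)$.

**Step 3: the value and the Jacobian.** Put $\psi_i^c=\psi(R_i)-\operatorname{avg}_{j\in\mathcal M}\psi(R_j)$. By (2) and (7), applied given $\mathcal F$,
$$\sqrt N\operatorname{avg}_{i\in\mathcal M}\hat x_i\psi(R_i)=(1+o(1))\,N^{-1/2}\sum_{i\in\mathcal M}x_i\psi_i^c+o_p(1)\lesssim1. \tag{8}$$
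The same holds with $z_i-\bar z$ and $z_i-Ez_i$ in place of $\hat x_i$ and $x_i$. By (7), the dyad term of $S^*$ is $\lesssim1/N$. Hence $|S^*|\lesssim h/\sqrt N$.

For a trigonometric statistic,
$$-\partial_bR_{i,\theta}(\beta)=\operatorname{avg}_j\,\mathrm i\,e^{\mathrm i(\theta_0\epsilon_{ij}+\sum_k\theta_k\epsilon_{jk})}\Big(\theta_0X_{ij}+\sum_k\theta_kX_{jk}\Big)'.$$
Substitute (2). The averages involving $x_j$, $X^\perp_{ij}$ and $X^\perp_{jk}$ have second moments $O(L^2/N)$. The row mean is treated in the same way. Therefore
$$-h\,\partial_b\,\psi(R_i(b))\big|_{b=\beta}=h\,\partial\psi(R_i)\,x_i'+e_i+e_i^*.$$
Here $e_i$ collects the terms in $\mu$ and the landmarks' $x_k$, so it is $\mathcal F$-measurable and bounded by a power of $L$. The root mean square of $e_i^*$ is $\lesssim N^{-1/2}$, as is that of $\hat x_i-x_i$. Given $\mathcal F$, the $x_i$ with $i\in\mathcal M$ are independent and centered. So the node term of $S$ has Jacobian $-d_\psi\Sigma_x$ at $\beta$, up to $\lesssim N^{-1/2}$. For $\alpha<1/2$ the relevant block is $-d_\psi\Sigma_z$.

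In the dyad term, replace $\hat X^\perp$ by $X^\perp$ at a cost $\lesssim N^{-1/2}$. We have $E[X^\perp_{ij}X_{ij}'\mid\mathcal F]=\Sigma_\perp$, while $E[X^\perp_{ij}X_{ik}'\mid\mathcal F]=0$ for every landmark $k$. Disjoint dyads contribute conditionally independent terms. So this Jacobian is $-\frac12d_f\Sigma_\perp$, up to $\lesssim N^{-1/2}$.

The second derivatives of $S$ are $\lesssim1/h$ uniformly. Thus the Jacobian is within $\lesssim N^{-1/7}$ of $-D$ throughout the ball $|b-\beta|\le hN^{-1/7}$. This ball contains $b^*$ with probability tending to one. For $\alpha<1/2$, using $\tilde\beta_1$ in place of $\beta_1$ changes $S$ by $\lesssim1/N$, which is smaller than $h/\sqrt N$ by a power of $N$. It changes the Jacobian by $\lesssim1/(Nh)$. This proves (b).

**Step 4: proof of (c).** On the stated event, the iteration has Lipschitz constant $\lesssim N^{-1/7}$ on that ball, and it moves the center by $\lesssim h/\sqrt N$. With probability tending to one, it is therefore a contraction of the ball into itself. Its fixed point differs from $\beta+D^{-1}S^*$ by $\lesssim N^{-1/7}h/\sqrt N$. After $N$ iterations, the distance to the fixed point is exponentially small. ∎

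### 6.3 On what the landmarks reveal

In this subsection and the next, we condition on the effects of the whole landmark sequence. Convergence in probability for almost every such sequence implies unconditional convergence in probability.

Let $E_u$ denote expectation over $(\epsilon_{ij},U_j,\sigma_j)$ given $U_i=u$, and let $R(u)$ be the corresponding population row statistics. For each coordinate, $\operatorname{avg}_i|R_i-R(U_i)|\to_p0$.

**Lemma 3.** For almost every landmark sequence, the following hold up to null sets:

(a) $\tau(U_j)$ is a function of $\sigma_j$.

(b) $\tau(U_i)$ is a function of $R(U_i)$.

(c) $\pi(U_i)$ is a function of the shift-invariant statistics $e^{-\mathrm i\theta_0R_0(U_i)}R_\theta(U_i)$.

*Proof.* Before conditioning on the landmarks, the pairs $(\epsilon_{jk},U_k)$ are i.i.d. with law $\tau(U_j)$ given $U_j$. The strong law and Fubini's theorem give (a).

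By symmetry, the conditional law of $\epsilon_{ij}$ given $(U_i,U_j)$ depends on $U_j$ only through $\tau(U_j)$. So $\tau(u)$ can be recovered from the law of $(\epsilon_{ij},\sigma_j)$: compute $\tau(U_j)$ from $\sigma_j$, and redraw $U_j$ from its conditional law given $\tau(U_j)$. The law of $(\epsilon_{ij},\sigma_j)$ is determined by its characteristic function $R_\theta(u)$. This proves (b). The same operation applied to $(\epsilon_{ij}-a(u),\sigma_j)$ proves (c), since $R_0(u)=a(u)$. ∎

### 6.4 On the richness of the dictionary

**Lemma 4.** Let $Q_N=\max_{\psi\in\Psi_h}\operatorname{avg}_iq_\psi(R_i)$.

(a) If $\alpha=0$, then $Q_N\ge t-o_p(1)$ for every finite $t\le\mathcal I$.

(b) If Assumption 2 holds, $0<\alpha\le1/2$ and $\alpha m<s$, then $Q_N\ge\kappa-o_p(1)$.

*Proof of (a).* The supremum in (3) can be restricted to a countable set of smooth functions that includes zero. By monotone convergence, $\mathcal I$ is the supremum of $E[2\partial_a\chi-\chi^2]$ over finite sums
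$$\chi(a,\pi)=\sum_c1\{\pi\in A_c\}\,\eta_c(a),$$
with disjoint measurable sets $A_c$ and $\eta_c\in C_c^\infty$.

By Lemma 3(c), each indicator is an $L^1$ limit of $[0,1]$-valued smooth functions of finitely many invariant statistics. The operator $\partial$ annihilates these functions and acts on $\eta_c(R_0)$ as the ordinary derivative. The trigonometric statistics are bounded, so the resulting function of $R$ can be approximated in $C^1$ on their range by a member $\chi_0$ of $\mathcal C$. Hence $\sup_{\chi_0}Eq_{\chi_0}(R(U_1))\ge\mathcal I$. Every fixed $\chi_0$ eventually belongs to $\Psi_1$, and the law of large numbers concludes.

*Proof of (b).* **Step 1: removing redundant coordinates.** Call $u,u'$ *twins* if $\tau(u)=\tau(u')$. By continuity and positivity of the density, twins satisfy $p(\cdot\mid u,v)=p(\cdot\mid u',v)$ for every $v$.

The map $u\mapsto\sqrt{p(\cdot\mid u,\cdot)}$ is $C^1$ into $L^2(dy\otimes\nu)$. Near almost every point it has a constant rank $r\le m$. By the constant rank theorem, it factors locally through a submersion onto an $r$-dimensional affine slice, on which it is an immersion. Countably many such neighborhoods cover almost all of $\mathcal U$. So almost every $u$ has a twin in one of countably many slices. At that twin, the scores along the slice are linearly independent and span the same space as the scores at $u$. They therefore give the same value of $\kappa(u)$. From now on, derivatives in $u$ are taken along slices.

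**Step 2: charts.** Take real trigonometric polynomials $\phi_0$ and $\phi=(\phi_1,\dots,\phi_r)'$ in $(\epsilon_{ij},\sigma_j)$, with rational frequencies and coefficients. Put $F_0(u)=E_u\phi_0$ and $F(u)=E_u\phi$. A *chart* consists of such polynomials and a rational open ball $O$ in a slice, with the following property. The closed ball $O'$ of twice the radius lies in the slice, and $\|A^{-1}\nabla F-I\|\le1/2$ on $O'$ for some invertible matrix $A$. There are countably many charts. For $u\in O$ define
$$\bar\phi_u=\phi_0-\nabla F_0(u)\nabla F(u)^{-1}\phi,\qquad d(u)=E_u\partial_y\bar\phi_u=E_u[\bar\phi_u\ell],\qquad v(u)=E_u\bar\phi_u^2.$$

Fix $u$ in a slice, and let $\tilde\ell$ be the residual from projecting $\ell$ on $\dot\ell$ under $E_u$. The scores depend on $U_j$ only through $\tau(U_j)$. By Lemma 3(a), they are functions of $(\epsilon_{ij},\sigma_j)$. We may therefore let $\phi_0\to\tilde\ell$ and $\phi\to\dot\ell$ in mean square. Then $\nabla F(u)=E_u[\phi\dot\ell']$ converges to a nonsingular matrix, and $\nabla F_0(u)=E_u[\phi_0\dot\ell']\to0$. Thus $\bar\phi_u\to\tilde\ell$, and
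$$2d(u)-v(u)\to2E_u[\tilde\ell\ell]-E_u\tilde\ell^2=\kappa(u).$$
Each sufficiently close approximation defines a chart on a small ball around $u$.

On a chart $F$ is injective, and hence so is $\tau$. We can thus regard $d$ and $v$ as functions of the row law. Fix $\eta>0$. By monotone convergence there are finitely many charts $c$, and disjoint Borel sets $A_c\subset\tau(O_c)$, such that
$$\sum_cE\big[1\{\tau(U_1)\in A_c\}(2d_c-v_c)\big]\ge\kappa-\eta. \tag{9}$$

**Step 3: the equation satisfied in the sample.** Fix one of these charts. The row averages of $\phi_0$ and $\phi$ have the form $w_cR_i$ and $P_cR_i$. Define
$$(F_0^N,F^N)(u)=\operatorname{avg}_j\int(\phi_0,\phi)(y,\sigma_j)\,p(y\mid u,U_j)\,dy.$$
Choose a noninteger rational $s'$ with $\max(1,\alpha m)<s'<s$. By part 3 of Assumption 2 and the strong law, these functions are eventually bounded in $C^{s'}(O')$ by a fixed constant. They converge to $(F_0,F)$ on a countable dense set, and hence in $C^1$.

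By the inverse function theorem, $F^N$ eventually has an inverse on a fixed neighborhood of $F(\bar O)$, with bounded $C^{s'}$ norm. Multiply $F_0^N\circ(F^N)^{-1}$ by a fixed cutoff equal to one near $F(\bar O)$. This gives a function $G^N\in\mathcal H(r,s',M)$, for a fixed $M$, with
$$F_0^N=G^N\circ F^N\quad\text{on }O.$$
For $r=0$, take the constant $G^N=F_0^N$. Choose $G_c\in\mathcal G_h(r,s',M)$ within $o(h)$ of $G^N$ in value and within $o(1)$ in gradient. Put
$$r_{ic}=\frac{w_cR_i-G_c(P_cR_i)}h,\qquad \hat d_{ic}=h\,\partial r_{ic}.$$
The $\hat d_{ic}$ are bounded by a constant that depends only on the charts.

Suppose $\tau(U_i)\in A_c$, and let $u_i\in O_c$ be the twin of $U_i$. Condition on all effects $U$ and signatures $\sigma$. Then $(w_cR_i,P_cR_i)$ is an average of bounded independent terms, with mean $(F_0^N,F^N)(u_i)+O(1/N)$. A first-order expansion gives
$$r_{ic}=\frac{\zeta_i}{h\sqrt N}+o_p(1),\qquad \hat d_{ic}=d_c(u_i)+o_p(1), \tag{10}$$
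where
$$\zeta_i=N^{-1/2}\sum_{j\ne i}\Big(\bar\phi_{u_i}(\epsilon_{ij},\sigma_j)-E\big[\bar\phi_{u_i}(\epsilon_{ij},\sigma_j)\mid U,\sigma\big]\Big).$$
Set $\zeta_i=0$ if $\tau(U_i)$ lies in none of the $A_c$.

The $\zeta_i$ have bounded conditional fourth moments, and two of them share only one dyad. So the conditional variance of $\operatorname{avg}_i\zeta_i^2$ tends to zero. Bounding variances by second moments and applying the law of large numbers for U-statistics,
$$\operatorname{avg}_i\zeta_i^2\le\sum_cE\big[1\{\tau(U_1)\in A_c\}\,v_c\big]+o_p(1). \tag{11}$$

**Step 4: assembling the charts.** Take $\psi$ as in (6) with $\chi_0=0$. For fixed $\chi_c$ and $l$,
$$q_\psi(R_i)=2\sum_c\chi_c(R_i)\rho_l'(r_{ic})\hat d_{ic}-\Big(\sum_c\chi_c(R_i)\rho_l(r_{ic})\Big)^2+O(h).$$
First replace $\chi_c(R_i)$ by $1\{\tau(U_i)\in A_c\}$ in this expression. All terms are bounded and Lipschitz in $(r_{ic},\hat d_{ic})$. By exchangeability, the remainders in (10) thus contribute $o_p(1)$ to the average. We also have $\rho_l(x)^2\le x^2$, $|\rho_l'(x)-1|\le2x^2/l^2$ and $h\sqrt N\ge1$. By (9) and (11), the average is at least
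$$\kappa-\eta-C/l^2-o_p(1),$$
where $C$ does not depend on $l$. Choose $l$ with $C/l^2\le\eta$.

The factors $\rho_l(r_{ic})$ and $\rho_l'(r_{ic})\hat d_{ic}$ now have bounds that do not depend on the cutoffs. By Lemma 3(b), we can choose $\chi_c\in\mathcal C$, bounded by 2, with $\chi_c(R(U_1))$ arbitrarily close to the indicator in $L^1$. So restoring the cutoffs costs at most $\eta+o_p(1)$.

This fixes a template. It is eventually admitted, by (5) and $\alpha m/s'<1$. Hence $Q_N\ge\kappa-3\eta-o_p(1)$, and $\eta$ is arbitrary. ∎

### 6.5 Proof of Propositions 1(b) and 2(b)

We use two classical facts (Hájek, 1972; Ibragimov and Has'minskii, 1981, Chapter II).

*Le Cam's expansion.* Suppose the root densities of independent observations are perturbed from $\sqrt{p_k}$ to $\sqrt{p_k}(1+g_k/2)+r_k$. Suppose the $g_k$ are centered and satisfy Lindeberg's condition, $\sum Eg_k^2\to v$, and $\sum\|r_k\|_2^2\to0$. Then the log-likelihood ratio is $\sum g_k-v/2+o_p(1)$.

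*The minimax theorem.* Suppose experiments indexed by a vector $t$ have log-likelihood ratios $t'\Delta_N-t'Ht/2+o_p(1)$, with $\Delta_N\to_d\mathcal N(0,H)$ and $H$ nonsingular. Then every estimator of $t$ satisfies
$$\lim_{B\to\infty}\liminf_N\sup_{|t|\le B}E_t\Lambda(T_N-t)\ge E\Lambda(\mathcal N(0,H^{-1})).$$

**Proposition 1(b).** Put $\epsilon^0_{ij}=\epsilon_{ij}-a(U_i)-a(U_j)$. For a bounded function $\chi$, let $K=E[\chi(\epsilon_{12}^0)\mid U_1,U_2]$. By the definition of the profile, $K=E[K\mid\pi(U_1),U_2]$. By symmetry, $K=E[K\mid U_1,\pi(U_2)]$. Since $U_1$ and $U_2$ are independent, composing the two gives $K=E[K\mid\pi(U_1),\pi(U_2)]$. The array $\epsilon^0$ can therefore be simulated from the profiles alone.

Change $\beta_2$ by $t/\sqrt N$ and $c_0$ by $-2Ez_1't/\sqrt N$. The data can then be simulated, without knowing $t$, from the i.i.d. triples
$$\big(Z_i,\ \pi(U_i),\ a(U_i)+(z_i-Ez_i)'t/\sqrt N\big).$$
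These form a conditional location model. It is differentiable in quadratic mean, by dominated convergence and $\mathcal I<\infty$, and its information is $\mathcal I\Sigma_z$. The two facts give the claim.

**Proposition 2(b).** Change $\beta$ by $t/N$ and $c_0$ by $-\mu't/N$. Fix a smooth compactly supported vector field $\mathsf b$ on $\mathcal U$, and put
$$U_i^t=U_i-\mathsf b(U_i)\,x_i't/N.$$
Consider the auxiliary experiment in which the errors are drawn from $p(\cdot\mid U_i^t,U_j^t)$, and all $U_i$ and $Z_i$ are observed along with the data.

The density of $U_i$ is $C^1$ and bounded below near the support of $\mathsf b$. So the laws of $(Z_i,U_i^t)$ and $(Z_i,U_i)$ are at squared Hellinger distance $O(N^{-2})$. The law of $(X,Y)$ in the auxiliary experiment is therefore within total variation $O(N^{-1/2})$ of its law in model (1), uniformly over bounded $t$. It suffices to bound the risk in the auxiliary experiment.

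Given $(U,Z,X)$, the dyads in that experiment are independent. The score of dyad $ij$ is $t'g_{ij}/N$, where
$$g_{ij}=X_{ij}^\perp\ell_{ij}+x_i\big(\ell_{ij}-\mathsf b(U_i)'\dot\ell_{ij}\big)+x_j\big(\ell_{ij}-\mathsf b(U_j)'\dot\ell_{ji}\big).$$
By parts 2 and 3 of Assumption 2 and dominated convergence, each remainder has expected squared norm $o(N^{-2})$. Lindeberg's condition holds in probability because $E|g_{12}|^2<\infty$. The three terms of $g_{ij}$ are uncorrelated. The law of large numbers for U-statistics thus gives the limiting information
$$J_{\mathsf b}=\tfrac12\,\iota\,\Sigma_\perp+\kappa_{\mathsf b}\Sigma_x,\qquad \kappa_{\mathsf b}=E\big(\ell-\mathsf b(U_1)'\dot\ell\big)^2.$$
The minimax theorem applies whenever $J_{\mathsf b}$ is nonsingular.

Smooth compactly supported fields are dense for the seminorm $(E(\mathsf b(U_1)'\dot\ell)^2)^{1/2}$. So we can let $\kappa_{\mathsf b}\to\kappa$ through positive values. If $J$ is nonsingular, this gives the stated bound. If $J$ is singular, the variance bound for $\beta_2$ diverges, which gives the second claim. ∎

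### 6.6 Proof of Propositions 1(a), 2(a), 3(a) and Corollary 1

**Passes with $\alpha<1/2$.** Suppose $P(\mathcal E)\to1$. By Lemma 1 this holds for $\alpha\le1/4$. Lemmas 2(a) and 4 give $2d_\psi-v_\psi\ge t-o_p(1)$. Here $t$ is any finite number in $(0,\mathcal I]$ for Proposition 1, and $t=\kappa$ for Proposition 3. In particular $d_\psi\ge t/2-o_p(1)$, so Lemma 2(c) applies.

Given $\mathcal F$, the sum in (8) has independent centered terms of size $O(L/\sqrt N)$. Hence $(\sqrt N/h)(\hat\beta_2^{[\alpha]}-\beta_2)$ is conditionally asymptotically centered normal, with variance
$$\Omega_N\preceq\frac{v_\psi}{d_\psi^2}\Sigma_z^{-1}\preceq\Big(\frac1t-t\Big(\frac1{d_\psi}-\frac1t\Big)^2+o_p(1)\Big)\Sigma_z^{-1}. \tag{12}$$
Letting $t\to\infty$ proves Proposition 1(a) when $\mathcal I=\infty$.

The bound also proves Proposition 3(a) for $\alpha\le1/4$. If $s/m>1/4$, it gives $\hat\beta^{[1/4]}-\beta=O_p(N^{-3/4})$. Since $3/4>1/2+1/5$, we then have $P(\mathcal E)\to1$ for every larger $\alpha\le1/2$. This completes Proposition 3(a).

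**The pass with $\alpha=1/2$.** Assume the conditions of Proposition 2(a). Then $P(\mathcal E)\to1$, by the previous paragraph or, without node-level regressors, by Lemma 1.

We first identify the selected dyad function. For a fixed member $f'$ of the dyad dictionary, the variables $(\partial_yf')_{ij}-f'_{ij}\ell_{ij}$ are independent and centered given the effects and signatures. Their average is thus $\lesssim1/N$, uniformly over the dictionary. Consequently
$$\operatorname{avg}(2\partial_yf'-f'^2)=\operatorname{avg}\ell^2-\operatorname{avg}(f'-\ell)^2+o_p(1).$$
By Lemma 3(a), $\ell_{ij}$ is a function of $(\epsilon_{ij},\sigma_i,\sigma_j)$ given the landmark effects. So fixed dictionary members approximate it in $L^2$. Lemma 2(a) now gives $\operatorname{avg}(f-\ell)^2\to_p0$, and hence $d_f\to_p\iota$.

Let $\Pi$ be the projection off the node dummies within $\mathcal M$. The $\ell_{ij}$ are centered and uncorrelated, so $E\|(I-\Pi)\ell\|^2=O(N)$. Therefore $\|\Pi f-\ell\|=o_p(N)$. By (7) and (8),
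$$NS^*=(1+o(1))N^{-1/2}\sum_{i\in\mathcal M}x_i\psi_i^c+N^{-1}\sum_{i<j\in\mathcal M}X_{ij}^\perp\ell_{ij}+o_p(1). \tag{13}$$
By Lemmas 2(a) and 4(b), the two normalized sums have total conditional variance at most
$$v_\psi\Sigma_x+\tfrac12\iota\Sigma_\perp+o_p(1)\preceq2D-J+o_p(1).$$
Thus $D\succeq J/2-o_p(1)$, and Lemma 2(c) applies. After multiplication by $D^{-1}$, the conditional variance satisfies
$$\Omega_N\preceq J^{-1}-(D^{-1}-J^{-1})J(D^{-1}-J^{-1})+o_p(1). \tag{14}$$

For normality we use a martingale argument, as in de Jong (1987). Truncate $\ell_{ij}$ and recenter it given the effects. By (7), this changes (13) by an amount that is arbitrarily small in conditional mean square. So we may take $\ell$ to be bounded. For a bounded $\mathcal F$-measurable vector $\lambda$, the variables
$$\Delta_i=N^{-1/2}\psi_i^c\,\lambda'x_i+N^{-1}\sum_{j<i}\ell_{ij}\,\lambda'X_{ij}^\perp$$
are martingale differences when the regressors are revealed node by node. Given $\mathcal F$ and $Z_i$, the inner sum has independent centered terms. Hence $\sum_iE[\Delta_i^4\mid\mathcal F]\lesssim1/N$.

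Let $A=(\ell_{ij}1\{j<i\})$. The predictable variation minus its $\mathcal F$-conditional mean is
$$2N^{-3/2}\sum_j(A'\psi^c)_jk_1(Z_j)+N^{-2}\sum_j(A'A)_{jj}k_2(Z_j)+N^{-2}\sum_{j\ne j'}(A'A)_{jj'}k_3(Z_j,Z_{j'}),$$
where $k_1,k_2,k_3$ are bounded and centered in each argument. Its conditional variance is
$$\lesssim N^{-2}\|A'A\|_F+N^{-4}\|A'A\|_F^2.$$
Given the effects, the entries of $A$ are bounded, independent and centered. So $E\|A'A\|_F^2=O(N^3)$, and this variance tends to zero. By the martingale central limit theorem, $N(\hat\beta^{[1/2]}-\beta)$ is conditionally asymptotically $\mathcal N(0,\Omega_N)$.

**Identifying the limit.** Take a subsequence along which $\Omega_N\to_d\Omega$. By (14), $\Omega\preceq J^{-1}$ almost surely. The risk of our estimator does not depend on $(c_0,\beta)$. So Proposition 2(b), with $\Lambda(x)=1-e^{-|x|^2/2}$, yields
$$E\det(I+\Omega)^{-1/2}\le\det(I+J^{-1})^{-1/2}.$$
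This forces $\Omega=J^{-1}$ almost surely, which proves Proposition 2(a). Then (14) and Lemma 2(b) give $\hat D^{[1/2]}\to_pJ$.

When $\mathcal I<\infty$, the same argument applies to (12) with $t=\mathcal I$, using Proposition 1(b). It proves the remaining case of Proposition 1(a), and gives $\hat D^{[0]}\to_p\mathcal I\Sigma_z$.

**The selection rule.** Under the conditions of Proposition 2(a), both Jacobians have inverses that are $O_p(1)$. So $P(\mathcal S)\to1$.

Under Assumption 1 alone, two applications of Lemma 2(b) and (c) show that, on $\mathcal S$,
$$|\hat\beta^{[1/4]}-\beta|\lesssim N^{-3/4},\qquad |\hat\beta^{[1/2]}-\beta|\lesssim N^{-1}.$$
If $\mathcal I=\infty$, it follows that $\sqrt N(\hat\beta_2-\beta_2)\to_p0$. If $\mathcal I<\infty$, apply Proposition 1(b) to $\hat\beta_2^{[1/4]}$ with $\Lambda(x)=\min(1,|x|/\eta)$. Letting $\eta\to0$ gives $P(\mathcal S)\to0$. ∎

### 6.7 Proof of Proposition 3(b)

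Let $U_i$ be uniform on $(0,1)^m$, let $V_{ij}$ be standard normal, and take
$$\epsilon_{ij}=a_0(U_i)+a_0(U_j)+U_i'U_j+V_{ij},\qquad a_0(u)=\sum_{l\ge1}l^{-2}2^{-ls}\sum_{k\in\mathbb Z^m}\xi_{lk}\,\chi(2^lu-k).$$
Here $\chi$ is smooth, supported in $[-1,1]^m$, and equal to one on $[-\frac12,\frac12]^m$. Whenever all $|\xi_{lk}|\le1$, level $l$ has $C^s$ norm $O(l^{-2})$, so $a_0\in C^s$. The coordinates of $v\mapsto\nabla a_0(u)+v$, together with the constant function, are linearly independent. Hence Assumption 2 holds and $\kappa>0$.

Draw the $\xi_{lk}$ independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$. This prior does not depend on $N$. Translating one coefficient by $x$ costs at most $Cx^2$ in squared Hellinger distance.

Reveal $U$, $V$, the regressors, $c_0$ and $\beta_1$. The data are then a function of the $N$ numbers $a_0(U_i)+z_i'\beta_2$. Let $\delta_i=\min_{j\ne i}|U_i-U_j|_\infty$, and let $l_i$ be the least $l$ with $2^{1-l}<\delta_i$. Some bump of level $l_i$ equals one at $U_i$ and vanishes at every other $U_j$. These bumps are distinct for distinct $i$.

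Fix $s'$ with $s<s'<\min(m/2,\alpha m)$. A change of size $t$ in one coordinate of $\beta_2$ is reproduced exactly by translating the coefficient of the $i$th bump, for each $i$, by at most
$$C|t|\,l_i^22^{l_is}\le C'|t|\,\delta_i^{-s'}.$$
We have $P(\delta_i\le x)\le N(2x)^m$ and $2s'<m$. Therefore $E\delta_i^{-2s'}=O(N^{2s'/m})$. The two laws of the data, averaged over the prior, are thus at squared Hellinger distance
$$O\big(t^2N^{1+2s'/m}\big).$$
This tends to zero for $t=3N^{-1/2-\alpha}$.

Suppose that $\sup_\beta P(|T_N-\beta|>N^{-1/2-\alpha})\to0$ for every choice of the coefficients. By dominated convergence over the prior, $T_N$ would distinguish these two laws with vanishing error probabilities. This contradicts the Hellinger bound. ∎
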